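\documentclass[12pt]{article}
\usepackage{microtype}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{\textbf{Generalization Bounds of Deep Neural Networks and Minimax Rates for Evolutionary Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\begin{abstract}
Biological sequences are related through a tree, and the mixing coefficients used in generalization theory degenerate when the sequences are long.
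We prove that $n$ observations on an arbitrary tree, suitably weighted, obey the same worst-case Rademacher bound as $\neff$ independent observations, where $\neff$ is an explicit capacity of the tree.
The result covers the standard reversible substitution models with independent sites, and its constant does not depend on the tree or on the sequence length.
It gives a spectrally normalized margin bound for deep networks.
Together with a matching lower bound, it shows that on every tree the minimax excess risk in VC dimension $D$ has order $\min\{1,\sqrt{D/\neff}\}$.
\end{abstract}

\section{Introduction}

A generalization bound compares training loss with population loss, simultaneously for all predictors that a learner might return.
For deep neural networks and iid data, such bounds follow from estimates of Rademacher complexity \citep{bartlett2017,golowich2018}.
For time series, the usual substitute for independence is a mixing condition \citep{yu1994,mohri2008,kuznetsov2017}.
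Motivated by evolutionary biology and epidemiology, \citet{do2023} studied deep networks trained on non-stationary $\phi$-mixing sequences.
They left the case of evolutionary data itself as an open direction.

Evolutionary data pose two difficulties.
First, they live on a tree.
Two distant relatives are only weakly correlated, but the number of relatives can grow exponentially with the distance.
Second, each observation is a long sequence.
With $m$ independently evolving sites, a lineage needs time of order $\log m$ to mix, even though each site mixes in constant time.
A classifier may be any function of all the sites, so it can detect very remote kinship.

Practitioners deal with relatedness by reweighting sequences \citep{altschul1989,morcos2011} and by computing an effective sample size \citep{ane2008,bartoszek2016}.
The effective sample size of \citet{ane2008} measures how well a single mean can be estimated.
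For a single function there are also concentration inequalities on trees \citep{kontorovich2012,bitseki2014,shriver2019}.
These do not settle the learning problem, because a class of VC dimension $D$ can have $e^{cDm}$ members.
Existing generalization bounds for data without a time order use Dobrushin's condition \citep{dagan2019,dobrushin2026} or mixing at large graph distance \citep{abeles2024}.
Neither assumption holds uniformly in $m$.

In this paper, we show that one number, computed from the tree alone, controls uniform convergence over a whole hypothesis class.
The tree, the sampling times and the sequence length are arbitrary, and the marginals may drift as in \citet{do2023}.
We deduce a margin bound for deep networks.
We also show that empirical risk minimization with explicit weights is minimax optimal, up to a constant, on every tree.

\section{Setting and main results}

\noindent\textbf{Setting:}
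Let $\T$ be a finite rooted tree with positive edge lengths.
Points inside edges are regarded as points of $\T$.
We write $t(x,y)$ for the distance, $|x|$ for the distance to the root, $x\preceq y$ when $x$ is an ancestor of $y$ (possibly $y$ itself), and $x\wedge y$ for the last common ancestor.

Let $(Z_x)_{x\in\T}$ be a Markov process on $\T$ with finitely many states.
It evolves away from the root, and lineages that split at a point are independent given the state there.
We denote the law of $Z_x$ by $\pi_x$, and the transition matrix from $x$ to $y\succeq x$ by $P_{xy}$.
States of probability zero are discarded.
The process need not be stationary, homogeneous or reversible.

Data are collected at vertices $u_1,\dots,u_n$, which need not be leaves.
Given $Z$, the pairs $(X_i,Y_i)\in\R^d\times\{1,\dots,K\}$ are independent, and the law of the $i$-th pair depends only on $i$ and $Z_{u_i}$.
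Test data have law $\Pi$, and $\mu_i$ is the total variation distance between $\Pi$ and the law of $(X_i,Y_i)$.
The sample is \emph{ultrametric} if all $|u_i|$ are equal.

\begin{definition}
We consider two alternative conditions.
\begin{enumerate}
\item[(S)] \emph{Independent sites.} We have $Z=(Z^1,\dots,Z^m)$, where the $Z^s$ are independent Markov processes on $\T$. There is $t_0\ge0$ such that, for all sites $s$ and states $z,c$,
\begin{equation}\label{eq:S}
|P^s_{xy}(z,c)-\pi^s_y(c)|\le e^{t_0-t(x,y)}\,\pi^s_y(c)
\quad\text{if } x\preceq y \text{ and } t(x,y)\ge t_0 .
\end{equation}
\item[(C)] \emph{Contraction.} For every edge $xy$, any two rows of $P_{xy}$ are within total variation distance $e^{-t(x,y)}$.
\end{enumerate}
\end{definition}

In both conditions, the unit of length is the time scale on which the process forgets.
Condition (S) is our main case.
Suppose each site follows a reversible rate matrix with spectral gap at least $1$ and stationary probabilities at least $\pi_{\min}$.
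After time $t$, its transition probabilities are within a factor $1\pm e^{-t}/\pi_{\min}$ of the stationary ones.
So (S) holds with $t_0=\log(4/\pi_{\min})$, for every $m$ and every root sequence.
This includes the Jukes--Cantor and general time-reversible models with site-specific rates.
Condition (C) allows any interaction between sites, but requires the whole state to mix.
On a path it describes a geometrically $\phi$-mixing Markov chain.

\begin{definition}
Let $\Theta_{ij}=e^{-t(u_i,u_j)}$. For nonnegative weights $w\in\R^n$, put
\[
V(w)=w^\top\Theta w,\qquad \Delta(w)=\max_{i:\,w_i>0}(\Theta w)_i .
\]
Let $w^*$ minimize $V$ over probability vectors. The effective sample size is $\neff=1/V(w^*)$.
\end{definition}

For probability vectors, $1/n\le V(w)\le\Delta(w)\le1$.
The optimality conditions for $w^*$ are
\begin{equation}\label{eq:kkt}
(\Theta w^*)_i\ge 1/\neff\ \text{ for all } i,\quad\text{with equality if } w_i^*>0 .
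\end{equation}
Hence $\Delta(w^*)=1/\neff$.
For an ultrametric sample, equality holds in \eqref{eq:kkt} for every $i$.
Indeed, if $u_j$ is the point of the support nearest to $u_i$, then $t(u_j,u_k)\le t(u_i,u_k)$ for all $k$ in the support, so $(\Theta w^*)_i\le(\Theta w^*)_j$.
For distinct ultrametric tips we therefore have $\neff=\mathbf 1^\top\Theta^{-1}\mathbf 1$, the formula of \citet{ane2008}.
In general, $\neff$ is the maximum diversity of \citet{leinster2016}.
A related conductance governs the reconstruction problem in \citet{evans2000}.

\medskip
\noindent\textbf{Main results:}
We begin with a general class of loss functions, assumed countable or pointwise separable.

\begin{definition}
For a class $\F$ of $[0,1]$-valued functions of an input-output pair, let
\[
\Gamma(\F)=\sup_{N\ge1}\ \sup_{\omega_1,\dots,\omega_N}\ \frac1{\sqrt N}\,\E\sup_{f\in\F}\Big|\sum_{j=1}^N\varepsilon_jf(\omega_j)\Big| ,
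\]
where the $\varepsilon_j$ are independent Rademacher variables.
\end{definition}

Thus $\Gamma(\F)$ is the best constant for which the Rademacher complexity of any $N$ points is at most $\Gamma(\F)/\sqrt N$.
For the zero-one loss of a class of VC dimension $D\ge1$, we have $\Gamma(\F)\le C\sqrt D$ \citep{vdv1996}.

\begin{theorem}\label{thm:main}
Assume (S) or (C). Let $w$ be a probability vector and $0<\delta<1$. With probability at least $1-\delta$, for all $f\in\F$,
\[
\Big|\E_\Pi f-\sum_{i=1}^nw_if(X_i,Y_i)\Big|
\le\sum_{i=1}^nw_i\mu_i+C\Big(\Gamma(\F)+\sqrt{\log(2/\delta)}\Big)\sqrt{\Delta(w)} .
\]
The constant $C$ depends only on $t_0$ under (S), and is universal under (C).
For $w=w^*$, the last factor equals $1/\sqrt{\neff}$.

One may always replace $\Delta(w)$ by $V(w)\log(2n)$.
One may replace it by $V(w)$ if (C) holds, if the sample is ultrametric, or if it lies on a single lineage.
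\end{theorem}

\begin{Remark}
The symmetric two-state chain $P_{xy}(z,c)=(1+zc\,e^{-t(x,y)})/2$ on $\{\pm1\}$, with a uniform root, satisfies (C), and also (S) with $t_0=0$.
For this chain $\Var(\sum_iw_iZ_{u_i})=V(w)$, so the scale $\sqrt{V(w)}$ is already attained by one function.

For the $n=2^H$ leaves of a complete binary tree with edge length $\log(1/\theta)$, the optimal weights are uniform and $n/\neff=1+\frac12\sum_{k=1}^H(2\theta^2)^k$. For fixed $\theta$,
\[
\neff\asymp
\begin{cases}
n, & 2\theta^2<1,\\
n/\log n, & 2\theta^2=1,\\
n^{2\log_2(1/\theta)}, & 2\theta^2>1.
\end{cases}
\]
So the iid rate persists exactly up to the threshold of \citet{kesten1966}.
On unbalanced trees the weights matter.
If half the sample is one tight clade and the rest lies on long separate branches, then $\neff\approx n/2$, while uniform weights give $V\approx1/4$.
\end{Remark}

\begin{Remark}
For uniform weights, $n\Delta(w)$ is the largest row sum of $\Theta$.
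It plays the role of $\|\Delta_n\|_\infty$ in Theorem~1 of \citet{do2023}.
We cannot follow their proof.
Their Lemma~1 exchanges single observations between two copies of the sample, and this changes the joint law of dependent data.
For example, draw $n/k$ independent uniform points from a set of size $D\le n/k$ and repeat each one $k$ times.
For the class of all binary functions, the expected gap has order $\sqrt{kD/n}$, while the Rademacher complexity has order $\sqrt{D/n}$.
In our proof, symmetrization is applied only to conditionally independent variables.
\end{Remark}

Next, consider networks $F(x)=\sigma_L(A_L\cdots\sigma_1(A_1x)\cdots)\in\R^K$.
Each matrix has at most $W$ rows and columns, and $\sigma_l$ is $p_l$-Lipschitz with $\sigma_l(0)=0$.
The margin is $\mathcal M(v,j)=v_j-\max_{k\ne j}v_k$, and the ramp loss is $\ell_\gamma(r)=\min\{1,\max\{0,1+r/\gamma\}\}$.
We write $\|A\|_S$ for the spectral norm and $\|A^\top\|_{2,1}$ for the sum of the Euclidean norms of the rows of $A$.

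\begin{theorem}\label{thm:nn}
Assume (S) or (C), and suppose inputs lie in the Euclidean ball of radius $B$.
Fix positive numbers $\gamma$, $s_l$, $r_l$, and put
\[
T=\Big(\prod_{l=1}^Lp_ls_l\Big)\Big(\sum_{l=1}^L(r_l/s_l)^{2/3}\Big)^{3/2}.
\]
With probability at least $1-\delta$, every network with $\|A_l\|_S\le s_l$ and $\|A_l^\top\|_{2,1}\le r_l$ for all $l$ satisfies
\begin{multline*}
\Pbb_{\Pi}\Big\{\arg\max_jF(X)_j\ne Y\Big\}
\le\sum_{i=1}^nw_i^*\,\ell_\gamma\big(-\mathcal M(F(X_i),Y_i)\big)+\sum_{i=1}^nw^*_i\mu_i\\
+\frac{C}{\sqrt{\neff}}\Big(\frac{BT}{\gamma}\log^{3/2}(2LW)+\sqrt{\log(2/\delta)}\Big).
\end{multline*}
For other weights $w$, the same bound holds with $1/\neff$ replaced by $\Delta(w)$ or by its substitutes in Theorem~\ref{thm:main}.
\end{theorem}

\begin{Remark}
Up to logarithmic factors, this is the bound of \citet{bartlett2017} with $\neff$ in place of $n$.
A union bound makes it uniform in $\gamma$, $s_l$ and $r_l$, as in that paper.
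\end{Remark}

Finally, no learning rule can improve on $\neff$, whatever the tree.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property.
For every tree, all vertices $u_1,\dots,u_n$ and every $D\ge1$, there is a class $\mathcal H$ of binary classifiers with VC dimension at most $D$ such that every learning rule $\hat g$ satisfies
\[
\E\,\Pbb_\Pi\{\hat g(X)\ne Y\}-\min_{g\in\mathcal H}\Pbb_\Pi\{g(X)\ne Y\}
\ge c\min\Big\{1,\sqrt{D/\neff}\Big\}
\]
for some data distribution in our setting.
In this distribution, all $\mu_i$ vanish and $Z$ consists of independent symmetric two-state sites.
For an ultrametric sample, the law of $(X_i,Y_i)$ given $Z_{u_i}$ does not depend on $i$.
\end{theorem}

The rule may know the tree, and its output need not belong to $\mathcal H$.
By Theorem~\ref{thm:main}, minimizing the $w^*$-weighted training error attains this rate for every class of VC dimension $D$, whenever (S) holds and the $\mu_i$ vanish.

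\section{Proofs of main theorems}

The letter $C$ denotes a constant that may change from line to line.
It depends only on $t_0$ when (S) is used, and is universal otherwise.

\subsection{Proof of Theorem \ref{thm:main}}

By taking increasing limits, we may assume that $\F$ is finite.
Give $\R^\F$ the supremum norm $\|\cdot\|$.
Let $\Cc$ be the closed convex hull of the vectors $\pm(f(\omega))_{f\in\F}$.
For $q\ge1$, write $\|\xi\|_q=(\E\|\xi\|^q)^{1/q}$ and $\Gamma_q=\Gamma(\F)+\sqrt q$.
The symbols $|\cdot|_1$ and $|\cdot|_2$ denote the usual norms of finite vectors.

\begin{lemma}\label{lem:ind}
\begin{enumerate}
\item[(a)] Let $y_j\in\Cc$ and $\alpha_j\ge0$. Suppose $G$ is a centered Gaussian vector in $\R^\F$ with $\Var\langle\lambda,G\rangle\le\sum_j\alpha_j^2\langle\lambda,y_j\rangle^2$ for all $\lambda$. Then $\|G\|_q\le C\Gamma_q|\alpha|_2$.
\item[(b)] Let $\xi_j$ be independent bounded random vectors with $\xi_j\in\alpha_j\Cc$, where the $\alpha_j\ge0$ may be random. Then $\|\sum_j(\xi_j-\E\xi_j)\|_q\le C\Gamma_q(\E|\alpha|_2^q)^{1/q}$.
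\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $G^*=\sum_j\alpha_jg_jy_j$, with independent standard Gaussians $g_j$.
Its law is that of $G$ plus an independent centered Gaussian vector, so $\|G\|_q\le\|G^*\|_q$.
We claim that $\E\|G^*\|\le\Gamma(\F)|\alpha|_2$.
The left side is convex and even in each $y_j$, so we may take $y_j=(f(\omega_j))_f$.
Apply the definition of $\Gamma(\F)$ with $\omega_j$ repeated $\lfloor N\alpha_j^2\rfloor$ times, and let $N\to\infty$.
The claim follows from the central limit theorem and Fatou's lemma.
Since $\|G^*\|$ is an $|\alpha|_2$-Lipschitz function of $g$, Gaussian concentration gives (a).

(b) Symmetrize, and compare Rademacher signs with Gaussians by Jensen's inequality.
This bounds the left side by $C\|\sum_jg_j\xi_j\|_q$.
Now apply (a) conditionally on the $\xi_j$.
\end{proof}

Define $\psi_i(z)=\E[(f(X_i,Y_i))_f\mid Z_{u_i}=z]\in\Cc$ and, for any nonnegative $w$,
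\[
S(w)=\sum_iw_i\big(\psi_i(Z_{u_i})-\E\psi_i(Z_{u_i})\big).
\]
By Lemma~\ref{lem:ind}(b), applied given $Z$, replacing each $(f(X_i,Y_i))_f$ by $\psi_i(Z_{u_i})$ costs at most $C\Gamma_q|w|_2\le C\Gamma_q\sqrt{V(w)}$ in the norm $\|\cdot\|_q$.
Also, $|\E f(X_i,Y_i)-\E_\Pi f|\le\mu_i$.
By Markov's inequality with $q=\log(e/\delta)$, it remains to bound $\|S(w)\|_q$.

\subsubsection*{Independent sites}

The argument has two parts.
Lemma~\ref{lem:smooth} treats the conditional means of the observations given distant points of the tree.
It dominates them, site by site, by a smooth function of Gaussian variables.
Lemmas~\ref{lem:cells} and \ref{lem:peel} then choose these distant points so that what is left is conditionally independent.

Put $h=t_0+7$ and $\beta=e^{-7}$.
Attach above the root a stem of length $3h$ on which each site has a single state, and measure depths from the top of the stem.
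Condition \eqref{eq:S} still holds.
Split the sample into three groups according to $\lfloor|u_i|/h\rfloor$ modulo $3$.
Since $S$ is linear in $w$, while $V$ and $\Delta$ are monotone, we may treat each group separately.
So assume that all residues equal $j$.

The \emph{skeleton} is the set of points whose depth is congruent to $(j-1)h$ modulo $3h$.
It is a tree in which each point $v$ lies at distance $3h$ from its parent $v^-$, and its root lies on the stem.
The nearest skeleton ancestor of $u_i$ is called the \emph{owner} of $i$.
Its distance to $u_i$ lies in $[h,2h)$.

\begin{lemma}\label{lem:smooth}
For each $i$, choose a skeleton point $a_i\preceq u_i$.
If $a_i$ is the owner of $i$, one may also choose a skeleton child $b_i$ of $a_i$, called the exit. Then
\[
\Big\|\sum_iw_i\big(\E[\psi_i(Z_{u_i})\mid Z_{a_i},Z_{b_i}]-\E\psi_i(Z_{u_i})\big)\Big\|_q\le C\Gamma_q\sqrt{V(w)},
\]
where $Z_{b_i}$ is omitted if there is no exit.
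\end{lemma}

\begin{proof}
In Steps 1--3 we fix a site and omit it from the notation.

\emph{Step 1: conditional laws are polynomials in the innovations.}
For a skeleton point $v$, let
\[
\eta_v=\delta_{Z_v}-P_{v^-v}(Z_{v^-},\cdot),
\]
with $\eta_v=0$ at the root of the skeleton.
For a family $\xi=(\xi_v)$ of signed measures of total mass zero, put
\[
\rho_a(\xi)=\pi_a+\sum_{v\preceq a}\xi_vP_{va},
\]
where the sum runs over skeleton points.
By telescoping, $\rho_a(\eta)=\delta_{Z_a}$.

Fix $i$, and write $u,a,b$ for $u_i,a_i,b_i$. Define
\begin{align*}
k(z,c)&=P_{au}(z,c)-\pi_u(c),\\
r(z,z',c)&=\Pbb(Z_u=c\mid Z_a=z,Z_b=z')-\pi_u(c).
\end{align*}
If there is no exit, all terms containing $r$ are omitted.
By \eqref{eq:S},
\[
|k(z,c)|\le e^{t_0-t(a,u)}\pi_u(c)\le\beta\pi_u(c).
\]
If there is an exit, the point $o=u\wedge b$ satisfies $t(o,b)>h$.
The probability $\Pbb(Z_b=z'\mid Z_a=z,Z_u=c)$ is an average of entries $P_{ob}(\cdot,z')$, so it lies within a factor $1\pm\beta$ of $\pi_b(z')$.
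The same is true of $P_{ab}(z,z')$.
Bayes' rule now gives $|r(z,z',c)|\le4\beta\pi_u(c)$.

Set
\begin{equation}\label{eq:Q}
Q_i(\xi)(c)=\pi_u(c)+\sum_z\rho_a(\xi)(z)\Big[k(z,c)+\sum_{z'}\xi_b(z')\,r(z,z',c)\Big].
\end{equation}
This signed measure has total mass one.
It is affine in each $\xi_v$ separately, because $b$ is not an ancestor of $a$.
Since $\pi_aP_{au}=\pi_u$, we have $Q_i(0)=\pi_u$.
Since $\sum_{z'}P_{ab}(z,z')r(z,z',c)=k(z,c)$, the measure $Q_i(\eta)$ is the law of $Z_u$ given $(Z_a,Z_b)$.

\emph{Step 2: positivity and derivatives.}
Suppose $|\xi_v|_1\le8$ for all $v$.
For $\zeta$ of mass zero and a skeleton point $v\preceq a$, we have
\[
|\zeta P_{va}|_1\le e^{t_0-t(v,a)}|\zeta|_1 .
\]
This is trivial for $v=a$, and follows from \eqref{eq:S} otherwise.
Hence $|\rho_a(\xi)|_1\le10$.
The bracket in \eqref{eq:Q} has absolute value at most $33\beta\pi_u(c)$.
As $330\beta<1/2$, it follows that $Q_i(\xi)$ is a probability measure with $Q_i(\xi)\ge\pi_u/2$.

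The bracket is also bounded by $Ce^{-t(a,u)}\pi_u(c)$, because $t(a,u)<2h$ whenever there is an exit.
In that case $t(b,u)<5h$ as well.
Put
\[
\kappa_{vi}=
\begin{cases}
e^{-t(v,u_i)}, & v\preceq a_i\text{ or } v=b_i,\\
0, & \text{otherwise}.
\end{cases}
\]
Let $\partial_{v,\zeta}$ be the derivative in the variable $\xi_v$ along a direction $\zeta$ of mass zero with $|\zeta|_1\le8$.
The preceding bounds give
\begin{equation}\label{eq:score}
|\partial_{v,\zeta}Q_i(\xi)(c)|\le C\kappa_{vi}\,Q_i(\xi)(c).
\end{equation}
We will also need
\begin{equation}\label{eq:kappa}
\sum_v\kappa_{vi}\kappa_{vj}\le4\Theta_{ij}.
\end{equation}
Indeed, a common ancestor $v$ of $u_i$ and $u_j$ contributes at most $\Theta_{ij}e^{-2t(v,u_i\wedge u_j)}$, and these terms sum to at most $2\Theta_{ij}$.
The only other points that can contribute are $b_i$ and $b_j$.
Each gives at most $\Theta_{ij}$, by the triangle inequality.

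\emph{Step 3: independent innovations.}
Since $P_{v^-v}(z,\cdot)\le2\pi_v$, the measure $\pi_v+\eta_v/2$ is a probability measure.
Given $Z$, draw $U_v$ from it, independently over $v$.
Order the skeleton so that parents come before children.
Each $\eta_v$ has mean zero given the states at earlier points.
Integrating out the points in reverse order, we get
\[
\Pbb(U_v=c_v\text{ for all }v)=\E\prod_v\big(\pi_v+\eta_v/2\big)(c_v)=\prod_v\pi_v(c_v).
\]
So the $U_v$ are unconditionally independent.

Take fresh independent variables $U'_v\sim\pi_v$ and $g_v\sim N(0,1)$.
Let $\zeta_v=\delta_{U_v}-\delta_{U'_v}$ and $\chi(x)=8\,\Pbb(g_v\le x)-4$.
Then $|\chi|\le4$, $|\chi'|\le4$ and $\E|\chi(g_v)|=2$.
Define $\xi_v=|\chi(g_v)|\zeta_v$.
Given $Z$, the $\xi_v$ are independent with means $\eta_v$.
Unconditionally, the $\zeta_v$ are independent and symmetric, so $(\xi_v)_v$ has the same law as $(\chi(g_v)\zeta_v)_v$.

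\emph{Step 4: all sites together.}
Carry out this construction independently at each site, and put
\[
H(\xi)=\sum_iw_i\sum_{z}\psi_i(z)\prod_{s=1}^mQ_i^s(\xi^s)(z^s).
\]
Because the sites are independent, the vector in the lemma equals $H(\eta)-H(0)$.
The map $H$ is affine in each $\xi_v^s$ separately, so $\E[H(\xi)\mid Z]=H(\eta)$.
By Jensen's inequality,
\[
\|H(\eta)-H(0)\|_q\le\|H(\xi)-H(0)\|_q .
\]
The right side depends only on the law of $\xi$.
We may thus fix the $\zeta_v^s$ and study $\Psi(g)=H\big((\chi(g_v^s)\zeta_v^s)_{v,s}\big)$, whose mean over $g$ is $H(0)$.

The Maurey--Pisier inequality \citep[Theorem~2.2]{pisier1986} applies to any smooth Lipschitz map $\Psi$ into a normed space.
For independent standard Gaussian vectors $g$ and $g'$, it gives
\[
\|\Psi(g)-\E\Psi(g)\|_q\le2\,\|G\|_q,\qquad G=\sum_{v,s}g'_{v,s}\,\partial_{v,s}\Psi(g).
\]
Given $g$, the vector $G$ is Gaussian, and we now bound its covariance.

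Let $\nu_i$ be the product of the measures $Q_i^s$ evaluated at $(\chi(g_v^s)\zeta_v^s)_v$.
It is a probability measure by Step 2.
Fix $\lambda\in\R^\F$, and put
\[
\phi_i(z)=\langle\lambda,\psi_i(z)\rangle,\qquad
\tau_{is}^2=\Var_{\nu_i}\big(\E_{\nu_i}[\phi_i\mid z^s]\big).
\]
Centered functions of different sites are orthogonal under $\nu_i$, so Bessel's inequality gives $\sum_s\tau_{is}^2\le\E_{\nu_i}\phi_i^2$.
The derivative $\partial_{v,s}\E_{\nu_i}\phi_i$ is the $\nu_i$-expectation of $\phi_i$ times $(\partial_{v,s}Q_i^s/Q_i^s)(z^s)$.
This last factor has mean zero, and is bounded by $C\kappa_{vi}$ in view of \eqref{eq:score}.
Hence $|\partial_{v,s}\E_{\nu_i}\phi_i|\le C\kappa_{vi}\tau_{is}$.
Using \eqref{eq:kappa} and $2\tau_{is}\tau_{js}\le\tau_{is}^2+\tau_{js}^2$, we obtain
\begin{align*}
\Var\big(\langle\lambda,G\rangle\mid g\big)
&\le C\sum_{v,s}\Big(\sum_iw_i\kappa_{vi}\tau_{is}\Big)^2
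\le C\sum_{i,j}w_iw_j\Theta_{ij}\sum_s\tau_{is}\tau_{js}\\
&\le C\sum_{i,z}w_i(\Theta w)_i\,\nu_i(z)\,\langle\lambda,\psi_i(z)\rangle^2 .
\end{align*}
The coefficients in the last sum do not depend on $\lambda$, and they add up to $CV(w)$.
Lemma~\ref{lem:ind}(a) finishes the proof.
\end{proof}

We now group the observations into \emph{cells}.
For a set $I$ of indices, write $w(I)=\sum_{i\in I}w_i$.

\begin{lemma}\label{lem:cells}
Suppose the support of $w$ is partitioned into cells $I_a$, indexed by skeleton points, in one of the following ways.
\begin{enumerate}
\item[(i)] The points $a$ are pairwise incomparable, and $a\preceq u_i$ for all $i\in I_a$.
\item[(ii)] There is a set $\mathcal A$ of skeleton points, closed under taking parents, such that each $a$ lies in $\mathcal A$, has at most one child in $\mathcal A$, and owns every $i\in I_a$.
\end{enumerate}
Then $\|S(w)\|_q\le C\Gamma_q\big(V(w)+\sum_aw(I_a)^2\big)^{1/2}$.
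\end{lemma}

\begin{proof}
In case (i), condition on the states at the points $a$.
The subtrees below these points become independent, and the law of each depends only on its own $Z_a$.

In case (ii), condition on $(Z_v)_{v\in\mathcal A}$.
The joint law of these states and of the sampled states has one factor for each $v\in\mathcal A$.
This factor is the law, given $Z_v$, of the samples owned by $v$ and of the children of $v$ in $\mathcal A$.
So the cells again become independent.
The conditional law of $I_a$ depends only on $Z_a$ and on the state at the child of $a$ in $\mathcal A$, if there is one.
We take this child as the exit.

In both cases, Lemma~\ref{lem:smooth} bounds the conditional mean of $S(w)$.
Lemma~\ref{lem:ind}(b), with coefficients $w(I_a)$, bounds the remainder.
\end{proof}

A cell may have only one exit, since many exits together can almost determine the states inside it.
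The next proof shows that cells with at most one exit can always cover half of the weight.

\begin{lemma}\label{lem:peel}
Under (S), every nonnegative $w$ satisfies
\[
\|S(w)\|_q\le C\Gamma_q\sqrt{|w|_1\,\Delta(w)} .
\]
If the sample is ultrametric or lies on one lineage, then $\|S(w)\|_q\le C\Gamma_q\sqrt{V(w)}$.
\end{lemma}

\begin{proof}
Let $O_a$ be the set of indices owned by $a$.
For $i,j\in O_a$ we have $\Theta_{ij}\ge e^{-4h}$. Therefore
\begin{equation}\label{eq:own}
w(O_a)\le e^{4h}\Delta(w),\qquad\sum_aw(O_a)^2\le e^{4h}V(w).
\end{equation}
For an ultrametric sample, all owners have the same depth, and case (i) of Lemma~\ref{lem:cells} applies.
For a single lineage, case (ii) applies, with $\mathcal A$ the set of skeleton points on that lineage.
This proves the second claim.

For the first claim, put $\Lambda=2e^{4h}\Delta(w)$.
Call a skeleton point \emph{heavy} if the samples below it have total weight greater than $\Lambda$.
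The set $\mathcal A$ of heavy points is closed under taking parents.
Split $w=w^1+w^2+w^3$ according to whether the owner is not heavy, is heavy with at most one heavy child, or is heavy with at least two heavy children.

For $w^1$, group the samples by their highest skeleton ancestor that is not heavy.
This is case (i).
For $w^2$, group them by their owner, which is case (ii).
In both cases every cell has weight at most $\Lambda$, by the definition of heavy points or by \eqref{eq:own}.
Since also $V(w)\le|w|_1\Delta(w)$, Lemma~\ref{lem:cells} gives
\[
\|S(w)\|_q\le C\Gamma_q\sqrt{|w|_1\Delta(w)}+\|S(w^3)\|_q .
\]
The leaves of $\mathcal A$ have disjoint subtrees, so there are at most $|w|_1/\Lambda$ of them.
The number of points with at least two children in $\mathcal A$ is no larger.
Each such point owns weight at most $\Lambda/2$, so $|w^3|_1\le|w|_1/2$.
Moreover, $\Delta(w^3)\le\Delta(w)$.
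Repeat the argument with $w^3$, and sum the resulting geometric series.
\end{proof}

To get the bound with $V(w)\log(2n)$, let $w$ be a probability vector and write $V=V(w)$.
Let $w^{(j)}$ be the restriction of $w$ to the indices $i$ for which $j$ is the least nonnegative integer with $(\Theta w)_i\le2^jV$.
Since $(\Theta w)_i\le1\le nV$, at most $2+\log_2n$ of these vectors are nonzero.
Furthermore,
\[
\sum_j|w^{(j)}|_1\,\Delta(w^{(j)})\le\sum_iw_i\big(V+2(\Theta w)_i\big)=3V .
\]
Apply Lemma~\ref{lem:peel} to each $w^{(j)}$ and use the Cauchy--Schwarz inequality.
This completes the proof under (S).

\subsubsection*{Contracting processes}

The proof of the next lemma combines correlated sampling \citep{kleinberg2002,angel2019} with finite-memory approximations in the spirit of \citet{wu2005}.
Its last step is a weighted form of the concentration inequality of \citet{shriver2019}.

\begin{lemma}\label{lem:contract}
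Under (C), every nonnegative $w$ satisfies $\|S(w)\|_q\le C\Gamma_q\sqrt{V(w)}$.
\end{lemma}

\begin{proof}
Here we use only the vertices of the original tree, and $v^-$ denotes the parent vertex of $v$.

\emph{Step 1: random maps.}
Let $E_{v,c}$ be independent standard exponential variables, and put
\[
\Phi_v(z)=\arg\min_c\,E_{v,c}/P_{v^-v}(z,c).
\]
At the root, let $\Phi_v$ be a random constant with law $\pi_v$.
We realize the process as $Z_v=\Phi_v(Z_{v^-})$.
Let $p,p'$ be two rows of $P_{v^-v}$ at total variation distance $\tau$.
When $p(c)p'(c)>0$, both rows select $c$ with probability
\[
\Big(\sum_{c'}\max\Big\{\frac{p(c')}{p(c)},\frac{p'(c')}{p'(c)}\Big\}\Big)^{-1}\ge\frac{\min\{p(c),p'(c)\}}{1+\tau}.
\]
Summing over $c$, we get, for the corresponding states $z$ and $z'$,
\begin{equation}\label{eq:couple}
\Pbb\big(\Phi_v(z)\ne\Phi_v(z')\big)\le\frac{2\tau}{1+\tau}\le\sqrt\tau\le e^{-t(v^-,v)/2}.
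\end{equation}

\emph{Step 2: a martingale decomposition.}
The \emph{layer} of $v$ is $\lfloor|v|\rfloor$.
A \emph{block} is a connected component of the set of vertices in one layer.
For a block $J$ with top vertex $v_J$, put
\[
c_J=\sum_{i:\,v_J\preceq u_i}w_ie^{-t(v_J,u_i)}.
\]
A path from the root meets at most one block in each layer. Therefore
\begin{equation}\label{eq:cJ}
\sum_Jc_J^2=\sum_{i,j}w_iw_j\Theta_{ij}\sum_{J:\,v_J\preceq u_i\wedge u_j}e^{-2t(v_J,u_i\wedge u_j)}\le CV(w).
\end{equation}
If $v_J\preceq u_i$, let $x_{iJ}$ be the last ancestor of $u_i$ in $J$, so that $t(v_J,x_{iJ})<1$.
Write $Z_J=(Z_v)_{v\in J}$ and define
\[
H_J(z_J)=\sum_{i:\,v_J\preceq u_i}w_i\Big((P_{x_{iJ}u_i}\psi_i)(z_{x_{iJ}})-\E\psi_i(Z_{u_i})\Big).
\]
By (C), each row of $P_{x_{iJ}u_i}$ is within total variation distance $e^{-t(x_{iJ},u_i)}$ of $\pi_{u_i}$.
So $H_J$ takes values in $2e\,c_J\,\Cc$.
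Let $\E_J$ integrate out the maps $(\Phi_v)_{v\in J}$ only.
Telescoping along the path to each $u_i$ gives
\[
S(w)=\sum_J\big(H_J(Z_J)-\E_JH_J(Z_J)\big).
\]

\emph{Step 3: the mean.}
Let $J$ lie in layer $l$, and let $k\ge0$.
Define $Z_J^{(k)}$ by resetting all vertices in layers smaller than $l-k$ to fixed states, and then applying the maps $\Phi_v$ at the remaining vertices.
Then $Z_J^{(k)}=Z_J$ for $k\ge l$.
Every reset ancestor of $v_J$ is at distance greater than $k$ from it, so \eqref{eq:couple} yields $\Pbb(Z_J^{(k)}\ne Z_J)\le e^{-k/2}$.

Put $R_J^0=H_J(Z_J^{(0)})$, and $R_J^k=H_J(Z_J^{(k)})-H_J(Z_J^{(k-1)})$ for $k\ge1$.
Then $\sum_kR_J^k=H_J(Z_J)$.
Each $R_J^k$ lies in $4e\,c_J\,\Cc$, and is nonzero with probability at most $4e^{-k/2}$.
It depends only on the maps in $J$ and in the $k$ preceding layers.

Fix a residue modulo $k+1$, and condition on the maps in all layers with other residues.
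For the blocks $J$ in the remaining layers, the $R_J^k$ are then independent with means $\E_JR_J^k$.
Apply Lemma~\ref{lem:ind}(b) with $q=1$, and sum over residues and over $k$:
\[
\E\|S(w)\|\le C\Gamma_1\sum_{k\ge0}(k+1)\Big(e^{-k/2}\sum_Jc_J^2\Big)^{1/2}\le C\Gamma_1\sqrt{V(w)} .
\]

\emph{Step 4: concentration.}
Reveal the $Z_J$ in order of increasing layer.
Given the earlier blocks and two values of $Z_J$, couple the two continuations maximally along each edge.
They agree outside the subtree of $v_J$.
At $u_i\succeq v_J$, they differ with probability at most $e^{-t(x_{iJ},u_i)}$.
Hence the Doob martingale of $\|S(w)\|$ has increments bounded by $Cc_J$.
By Azuma's inequality and \eqref{eq:cJ}, the $L^q$ norm of $\|S(w)\|-\E\|S(w)\|$ is at most $C\sqrt{qV(w)}$.
\end{proof}

Since $V(w)\le\Delta(w)$ for probability vectors, Theorem~\ref{thm:main} is proved.

\begin{Remark}
Our bounds on $S(w)$ hold for arbitrary $\Cc$-valued maps $\psi_i$ and do not involve $m$.
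They therefore extend to the stationary Ornstein--Uhlenbeck tree model \citep{ho2013}, with any number of independent traits of rate at least $1$.
Each trait is a weak limit of normalized sums of symmetric two-state sites, so the bounds pass to the limit when the $\psi_i$ are continuous.
Measurable $\psi_i$ are handled by mollification, which preserves the convex set $\Cc$.
\end{Remark}

\subsection{Proof of Theorem \ref{thm:nn}}

Let $\F$ consist of the functions $(x,y)\mapsto\ell_\gamma(-\mathcal M(F(x),y))$ on $\{|x|_2\le B\}$, where $F$ ranges over the networks in the theorem.

\begin{lemma}\label{lem:nn}
With $R=2BT/\gamma$, we have $\Gamma(\F)\le1+CR\log^{3/2}(2LW)$.
\end{lemma}

\begin{proof}
Since $\|A\|_S\le\|A^\top\|_{2,1}$, replacing $s_l$ by $\min\{s_l,r_l\}$ does not change the class.
It does not increase $T$ either.
So we may assume $s_l\le r_l$, and then $T\ge L\prod_lp_ls_l$.
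The loss is $(2/\gamma)$-Lipschitz in the network output.
In particular, every $f\in\F$ is uniformly within $R$ of the constant $1$, which is the loss of the zero network.

Let $\mathcal N(\epsilon)$ be the covering number of $\F$ in the empirical $L^2$ metric of an arbitrary sample.
Theorem~3.3 of \citet{bartlett2017} states that the network outputs have an $\epsilon$-cover in the empirical $L^2$ metric of log-cardinality at most $B^2T^2\log(2W^2)/\epsilon^2$. Hence
\[
\log\mathcal N(\epsilon)\le R^2\log(2W^2)/\epsilon^2 .
\]
For small $\epsilon$ we use a volume bound.
Moving each $A_l$ by at most $s_l\epsilon/R$ in spectral norm, within the class, moves the output by at most $BT\epsilon/R$ and the loss by at most $\epsilon$. Thus
\[
\log\mathcal N(\epsilon)\le LW^2\log(1+2R/\epsilon)\le2LW^2R/\epsilon .
\]
Dudley's entropy bound \citep{vdv1996} gives
\[
\Gamma(\F)\le1+C\int_0^R\sqrt{\log(2\mathcal N(\epsilon))}\,d\epsilon .
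\]
Use the second estimate for $\epsilon\le R/(LW^2)$, and the first one for larger $\epsilon$.
\end{proof}

A misclassified point has nonpositive margin, so its ramp loss equals one.
Theorem~\ref{thm:nn} now follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:nn}.

\subsection{Proof of Theorem \ref{thm:lower}}

We write the two labels as $\pm1$.
Let $d=2^{D+1}-1$, and let $\mathcal H$ consist of the $d$ coordinate functions on $\{\pm1\}^d$.
It has fewer than $2^{D+1}$ members, so its VC dimension is at most $D$. Put
\[
\epsilon=\sqrt{\frac{\log d}{5\neff}},\qquad \alpha=\epsilon\,\neff\,\Theta w^* .
\]
By \eqref{eq:kkt}, $\alpha_i\ge\epsilon$ for all $i$, with equality throughout for an ultrametric sample.

Take $d$ groups of $k$ independent symmetric two-state sites, with $k$ odd and large.
Let $G_{il}$ be $k^{-1/2}$ times the sum of the sites of group $l$ at $u_i$.
The function $b_k(x)=\E\sign(G_{il}+x)$, with $\sign(0)=1$, does not depend on $i$ or $l$.
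It is nondecreasing and vanishes at $0$.
For $x>0$, it converges to $\Pbb(|N(0,1)|\le x)$ as $k\to\infty$.

Let $Y_i$ be uniform signs and $\tau_{il}$ be signs with mean $b_k(\epsilon)/b_k(\alpha_i)$, all independent of each other and of $Z$.
For $j\in\{0,1,\dots,d\}$, let $\Pbb_j$ be the law of the data when
\[
X_{il}=Y_i\,\tau_{il}\,\sign\big(G_{il}+\alpha_i\mathbf 1\{l=j\}\big),\qquad l=1,\dots,d .
\]
For $j\ge1$, all pairs $(X_i,Y_i)$ have the same law $\Pi_j$, which we take as the test distribution.
Under $\Pi_j$, the input is uniform on the cube, and $Y=X_j$ with conditional probability $(1+b_k(\epsilon))/2$.
Hence the excess risk of any classifier $g$ is $b_k(\epsilon)\,\Pbb\{g(X)\ne X_j\}$.

As $k\to\infty$, the vectors $(G_{il})_{i\le n}$ converge in law to independent $N(0,\Theta)$ vectors.
The data take finitely many values, so each $\Pbb_j$ converges in total variation to a law $\Pbb_j^\infty$.
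Shifting $N(0,\Theta)$ by $\Theta v$ has relative entropy $v^\top\Theta v/2$.
By the data processing inequality,
\[
\mathrm{KL}(\Pbb_j^\infty\,\|\,\Pbb_0^\infty)\le\tfrac12\epsilon^2\neff^2V(w^*)=\tfrac1{10}\log d .
\]
Let $j$ be uniform on $\{1,\dots,d\}$.
By Fano's inequality, every estimator of $j$ in the limiting model errs with probability at least
\[
1-\frac1{10}-\frac{\log2}{\log3}>0.26 .
\]
Fix $k$ so large that every estimator errs with probability at least $1/4$ under the laws $\Pbb_j$, and that $b_k(\epsilon)\ge\frac12\min\{1,\epsilon\}$.

Given a learning rule $\hat g$, estimate $j$ by the coordinate function closest to $\hat g$ under the uniform law.
Two different coordinate functions disagree with probability $1/2$.
So whenever this estimate is wrong, $\Pbb\{\hat g(X)\ne X_j\}\ge1/4$.
For some $j$, the expected excess risk is therefore at least $\min\{1,\epsilon\}/32$.
Since $\log d\ge D\log2$, the theorem follows.

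\section{Discussion and conclusion}

We have shown that the effective sample size of a tree governs the generalization of deep networks and, more generally, of every class with finite $\Gamma(\F)$.
This answers the question of \citet{do2023} about evolutionary data for the models (S) and (C).
Under (S), the resulting rate is minimax optimal for VC classes on every tree.
The weights that attain it solve a convex quadratic program that involves only the rescaled tree, which gives a worst-case justification for sequence reweighting.

The results have some limitations.
The tree and a lower bound on the evolutionary rates are treated as known.
The complexity $\Gamma(\F)$ is a worst-case quantity, and we do not prove a version in terms of the Rademacher complexity of the observed sample.
For general weights on a general tree under (S), we do not know whether the factor $\log(2n)$ next to $V(w)$ is needed.
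Finally, sites may interact only under (C), or within groups that are treated as single sites under (S).
It would be valuable to have a bound free of the sequence length when weak interactions extend along the whole sequence.

\end{document}
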